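\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\e}{\varepsilon}
\newcommand{\be}{\bar\varepsilon}

\title{TABS: Optimal Global Superlinear Convergence of High-order Methods for Uniformly Star-Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamzolov et al.\ proved that the Basic Tensor Method of order $p$ converges globally superlinearly on uniformly star-convex functions of degree $q\le p$, a class that contains non-convex functions. We find the best possible rate on this class, for all $2\le q<p+1$. We construct a randomized method whose only parameter is the Lipschitz constant of the $p$-th derivative. It converges globally superlinearly on every run, and it reaches accuracy $\e$ after $O(1+\kappa^{2/(3p+1)})+\log_\nu\log_2(\be/\e)$ oracle calls in expectation. Here $\kappa$ is the condition number, $\be$ is the natural scale of function values, and $\nu=p/(\min\{q,2\lfloor p/2\rfloor\}-1)$. The first term contains no logarithmic factor. Neither this term nor the base $\nu$ can be improved, even for convex functions. The main tool is a bisection made of tensor steps, whose gradient estimates converge geometrically without any convexity. Its limit can therefore be estimated without bias at constant expected cost.
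\end{abstract}

\section{Introduction}
Let $\E$ be a finite-dimensional Euclidean space and let $p\ge2$ be an integer. We study the problem
\begin{equation}
f^*=\min_{x\in\E}f(x),
\end{equation}
and write $F(x)=f(x)-f^*$. The objective has the two properties below.

\begin{definition}
The $p$-th derivative of $f$ is $L$-Lipschitz, where $L>0$, if
\begin{equation}\label{eq:lip}
\|D^pf(x)-D^pf(y)\|_{op}\le L\|x-y\|\qquad\forall x,y\in\E.
\end{equation}
\end{definition}

\begin{definition}
Let $q\ge2$ and $\mu>0$. We call $f$ \textbf{$\mu$-uniformly star-convex of degree $q$} if it has a minimizer $x^*$ such that, for all $x\in\E$ and $\alpha\in[0,1]$,
\begin{equation}\label{eq:star}
f(\alpha x+(1-\alpha)x^*)\le\alpha f(x)+(1-\alpha)f^*-\tfrac{\alpha(1-\alpha)\mu}{q}\|x-x^*\|^q .
\end{equation}
The case $q=2$ is \textbf{strong star-convexity}. The same inequality with $\mu=0$ is \textbf{star-convexity}.
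\end{definition}
Letting $\alpha\to1$ and $\alpha\to0$ in \eqref{eq:star} gives
\begin{equation}\label{eq:growth}
\la\nabla f(x),x-x^*\ra\ge F(x)\ge\tfrac\mu q\|x-x^*\|^q .
\end{equation}
For a starting point $x_0$, put $R=\|x_0-x^*\|$ and $D=\max\{\|x-x^*\|:f(x)\le f(x_0)\}\ge R$. For $2\le q<p+1$, our rates are expressed through
\begin{equation}\label{eq:param}
\kappa=\frac{LR^{p+1-q}}{\mu},\qquad
\be=\Big(\frac{\mu^{p+1}}{L^q}\Big)^{\frac1{p+1-q}},\qquad
q_*=\min\{q,2\lfloor p/2\rfloor\},\qquad
\nu=\frac p{q_*-1}>1 .
\end{equation}

The study of second-order methods on this class began with \citet{NP06}. For $p=q=2$, they showed that the Cubic Regularized Newton method (CRN) converges with order $3/2$ after $O(1+(F(x_0)/\be)^{1/4})$ iterations. The main theorem of \citet{K24} covers all $2\le q\le p$. It states that the Basic Tensor Method satisfies $F(x_{t+1})\le\zeta_tF(x_t)$ from the first iteration, with factors $\zeta_t$ that decrease to zero. Their factors eventually decay geometrically, on the time scale $(LD^{p+1-q}/\mu)^{1/p}\ge\kappa^{1/p}$. The resulting iteration bound grows like $\sqrt{\log(1/\e)}$ as $\e\to0$.

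More is known for convex functions. There, the deterministic lower bound has order $\kappa^{2/(3p+1)}+\log\log(\be/\e)$ \citep{ASS19,KS20,BB24}. The acceleration of \citet{MS13} and its tensor versions \citep{G19} attain the exponent $2/(3p+1)$, but pay a logarithmic factor for a line search. \citet{KG22} and \citet{C22} removed this factor.

These accelerated methods apply the convexity inequality to pairs of iterates, whereas \eqref{eq:star} provides it only between a point and $x^*$. For first-order methods, \citet{HSS20} replaced the missing inequality by a binary search, again at a logarithmic cost. In higher order there is a further difficulty: the model is non-convex, so the tensor step can jump as its base point moves along the search segment. This leaves two questions.
\begin{center}\itshape
Can the optimal convex complexity be attained under star-convexity, with no logarithmic loss?\\
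What is the fastest superlinear rate that holds uniformly on the class?
\end{center}

\textbf{Contributions.}
\begin{enumerate}
\item \textbf{Optimal global superlinear convergence.} Our main result is Theorem~\ref{thm:main}. It gives a randomized method that converges globally superlinearly on every run and reaches $F\le\e\le\be/2$ after
\begin{equation}\label{eq:headline}
O\big(1+\kappa^{2/(3p+1)}\big)+\log_\nu\log_2(\be/\e)
\end{equation}
oracle calls in expectation. Like the Basic Tensor Method, it needs $L$ and does not need $\mu$, $q$, $R$ or $\e$. For $p=q=2$, the bound is $O(1+(LR/\mu)^{2/7})+\log_2\log_2(\mu^3/(L^2\e))$, and every subproblem is a CRN step.
\item \textbf{Tensor Acceleration by Bisection Sampling (TABS).} The core of the method is a new acceleration scheme. On star-convex functions it has the optimal rate $O(LR^{p+1}t^{-(3p+1)/2})$, with $O(1)$ expected oracle calls per iteration (Theorem~\ref{thm:tabs}).
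\item \textbf{Sharpness.} Theorem~\ref{thm:lower} shows that the base $\nu$ in \eqref{eq:headline} cannot be increased. It also shows that the first term is optimal for randomized methods; this part is a short deduction from a result of \citet{D26}.
\end{enumerate}

\section{Basic Methods}\label{sec:basic}
\textbf{Notation.} An oracle call at $y$ returns $f(y),Df(y),\dots,D^pf(y)$. Expectation is denoted by $\Ex$. The ``better'' of two points is one with the smaller value of $f$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $p$ in Sections~\ref{sec:basic} and~\ref{sec:tabs}, and only on $p$ and $q$ elsewhere. The same holds for constants in $O(\cdot)$.

\textbf{High-order model.} Put $\ell=L/(p+1)!\le L/6$ and $\Phi_y(h)=\sum_{k=0}^p\frac1{k!}D^kf(y)[h]^k$. By \eqref{eq:lip} and Taylor's formula,
\begin{equation}\label{eq:taylor}
|f(y+h)-\Phi_y(h)|\le\ell\|h\|^{p+1},\qquad
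\|\nabla f(y+h)-\nabla\Phi_y(h)\|\le(p+1)\ell\|h\|^p .
\end{equation}
For $g\in\E$ and $K>0$, we write $(d,m)=\mathrm{Step}(y,g,K)$ for a global minimizer $d$ and the minimum value $m$ of the tilted model
\[
h\mapsto\Phi_y(h)-\la g,h\ra+K\|h\|^{p+1}.
\]
Ties are broken by a fixed rule. A step costs one oracle call, and \eqref{eq:taylor} gives
\begin{align}
f(y+h)&\ge m+\la g,h\ra-(K+\ell)\|h\|^{p+1}\qquad\forall h\in\E,\label{eq:low}\\
f(y+d)&\le m+\la g,d\ra-(K-\ell)\|d\|^{p+1}.\label{eq:up}
\end{align}
The Basic Tensor step \citep{N21a} is $\T(y)=y+d$ with $(d,m)=\mathrm{Step}(y,0,p\ell)$. From \eqref{eq:low}, \eqref{eq:up}, the optimality condition for $d$ and \eqref{eq:taylor}, it satisfies
\begin{equation}\label{eq:basic}
f(\T(y))+\ell\|d\|^{p+1}\le f(z)+L\|z-y\|^{p+1}\quad\forall z\in\E,
\qquad\|\nabla f(\T(y))\|\le CL\|d\|^p .
\end{equation}

\section{Global Superlinear Convergence of the Basic Step}
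We use the notion of superlinear convergence from \citet{K24}.
\begin{definition}\label{def:sl}
A sequence $(x_t)$ \textbf{converges globally superlinearly} if $F(x_{t+1})\le\zeta_tF(x_t)$ for all $t\ge0$, where $1>\zeta_0>\zeta_1>\cdots$ and $\zeta_t\to0$.
\end{definition}
We first sharpen the analysis of a single basic step. For uniformly convex functions, \citet{DN22} obtained the order $p/(q-1)$ by bounding the gradient at the new point. We follow their idea, with \eqref{eq:basic} in place of convexity. The next lemma, proved in Appendix~\ref{ap:growth}, lets us replace $q$ by $q_*$.

\begin{lemma}\label{lem:growth}
If \eqref{eq:lip} and \eqref{eq:star} hold with $L=\mu=1$ and $2\le q<p+1$, then $F(x)\ge c\|x-x^*\|^{q_*}$ for all $x$.
\end{lemma}

\begin{theorem}\label{thm:basic}
Let \eqref{eq:lip} and \eqref{eq:star} hold with $2\le q<p+1$, and put $b=\frac{p+1-q}{pq}\in(0,1)$. For every $x$, the scaled gaps $\phi=F(x)/\be$ and $\phi_+=F(\T(x))/\be$ satisfy
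\begin{equation}\label{eq:onestep}
c\,\phi_+^{1-b}\le\phi-\phi_+,\qquad\phi_+\le C\phi^\nu .
\end{equation}
Consequently, every sequence with $f(x_{t+1})\le f(\T(x_t))$ converges globally superlinearly, with factors $\zeta_t$ that depend only on $p$, $q$ and $F(x_0)/\be$.
\end{theorem}
\begin{proof}
Replace $f$ by $f(r\,\cdot)/\be$ with $r=(\mu/L)^{1/(p+1-q)}$. The basic step commutes with this change, so we may assume $L=\mu=\be=1$.

Taking $z=x$ and $z=x^*$ in \eqref{eq:basic} gives $\|d\|^{p+1}\le C(\phi-\phi_+)$ and $\|d\|\le C\|x-x^*\|$. By \eqref{eq:growth} and the gradient bound in \eqref{eq:basic},
\[
\phi_+\le C\|d\|^p\,\|\T(x)-x^*\| .
\]
The first bound on $\|d\|$ and \eqref{eq:growth} yield $\phi_+\le C(\phi-\phi_+)^{p/(p+1)}\phi_+^{1/q}$. The second bound and Lemma~\ref{lem:growth} yield $\phi_+\le C\phi^{p/q_*}\phi_+^{1/q_*}$. Rearranging these proves \eqref{eq:onestep}.

Since $\phi_+\le\phi$, it follows that $\phi_+\le\zeta(\phi)\phi$, where
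\[
\zeta(\phi)=\min\{(1+c\phi^{-b})^{-1},\,C\phi^{\nu-1}\}<1 .
\]
The function $\zeta$ is strictly increasing and tends to $0$ at $0$. The case $x_0=x^*$ is trivial. Otherwise set $\phi_0=F(x_0)/\be$, $\zeta_t=\zeta(\phi_t)$ and $\phi_{t+1}=\zeta_t\phi_t$. By induction $F(x_t)\le\be\phi_t$, and these factors satisfy Definition~\ref{def:sl}.
\end{proof}
For $p\in\{2,3\}$ the order is $\nu=p$ for every admissible $q$. The second inequality in \eqref{eq:onestep} is useful once $F\le c\be$, so the remaining task is to reach this level quickly.

\section{Tensor Acceleration by Bisection Sampling (TABS)}\label{sec:tabs}
In this section $f$ is star-convex and satisfies \eqref{eq:lip}. The method keeps a point $x$ with a small function value and a point $v$ that approximates $x^*$. Let $u=v-x$. It takes a basic step from $x+\tau u$ and records the decrease $\tau\sigma$ achieved relative to $f(x)$. This certifies that
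\begin{equation}\label{eq:pre}
f(x+\tau u+h)\ge f(x)-\tau\sigma-L\|h\|^{p+1}\qquad\forall h\in\E .
\end{equation}
We turn this certificate into a gradient that is correlated with $v-x^*$. The gradient is the limit of an infinite bisection, of which only a few levels will be executed.

\subsection{Tilted bisection}
Put
\[
B=2^p-1,\qquad\beta=(B/2^p)^{1/(p+1)}<1,\qquad H_j=B^jL,\qquad\tau_j=2^{-j}\tau .
\]
Each level halves the segment and may move the center of the regularizer. With the usual inequality $\|d+h\|^{p+1}\le2^p(\|d\|^{p+1}+\|h\|^{p+1})$, moving the center would multiply the regularization constant by $2^p$. That corresponds to $\beta=1$ and gives no decay. Keeping the linear term reduces the factor to $B$.

\begin{lemma}\label{lem:norm}
For all $d,h\in\E$,
\[
\|d+h\|^{p+1}\le(p+1)\|d\|^{p-1}\la d,h\ra+(B-1)\|d\|^{p+1}+B\|h\|^{p+1}.
\]
\end{lemma}
\begin{proof}
The Hessian of $\|\cdot\|^{p+1}$ at $d+th$ has norm at most $p(p+1)(\|d\|+t\|h\|)^{p-1}$. Integrating twice gives
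\[
\|d+h\|^{p+1}\le\|d\|^{p+1}+(p+1)\|d\|^{p-1}\la d,h\ra+\sum_{k=2}^{p+1}\tbinom{p+1}k\|d\|^{p+1-k}\|h\|^k .
\]
Apply Young's inequality $\|d\|^{p+1-k}\|h\|^k\le\frac{p+1-k}{p+1}\|d\|^{p+1}+\frac k{p+1}\|h\|^{p+1}$. The coefficient of $\|h\|^{p+1}$ becomes $\sum_{k=2}^{p+1}\binom p{k-1}=B$. The coefficient of $\|d\|^{p+1}$ becomes $1+\sum_{k=2}^p\binom pk=2^p-p\le B-1$.
\end{proof}

\begin{algorithm}[H]
\caption{Tilted Bisection}\label{alg:bis}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x,u\in\E$ and $\tau,\sigma>0$ satisfying \eqref{eq:pre}. Set $(y_0,g_0,\alpha_0,s_0)=(x,0,f(x),\sigma)$.
\FOR{$j\ge0$}
\STATE $(d_j,m_j)=\mathrm{Step}(y_j+\tau_{j+1}u,\ g_j,\ H_{j+1}-\ell)$ and $\gamma_j=\alpha_j+\tau_{j+1}(s_j-2\sigma)$
\IF{$m_j\ge\gamma_j$}
\STATE $(y_{j+1},g_{j+1},\alpha_{j+1},s_{j+1})=(y_j,g_j,\alpha_j,s_j)$; reset $d_j=0$ and put $e_j=0$
\ELSE
\STATE $y_{j+1}=y_j+\tau_{j+1}u+d_j$ and $g_{j+1}=g_j-(p+1)H_j\|d_j\|^{p-1}d_j$
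\STATE $e_j=H_j\|d_j\|^{p+1}$,\quad $\alpha_{j+1}=\gamma_j+\la g_j,d_j\ra-(B-\frac12)e_j$,\quad $s_{j+1}=s_j+e_j/\tau_j$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $s>0$, define a length scale and a gradient scale by
\[
\rho(s)=\Big(\frac s{L\tau^p}\Big)^{\frac1{p+1}},\qquad G(s)=L(\tau\rho(s))^p=\frac s{\rho(s)} .
\]

\begin{lemma}\label{lem:bis}
There is $\tau_*\in(0,1)$, depending only on $p$, with the following property. Let $u=v-x$ and $\tau\le\tau_*$, and assume \eqref{eq:pre}. Then in Algorithm~\ref{alg:bis} the numbers $s_j$ converge to a finite limit $s\ge\sigma$, the vectors $g_j$ converge to a limit $\bar g$, and
\begin{gather}
\|g_{j+1}-g_j\|\le(p+1)\beta^jG(s),\label{eq:geo}\\
\la\bar g,v-x^*\ra\ge F(x)+s/2-2\sigma .\label{eq:cut}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Step 1: the invariant.} We claim that $f(y_j)\le\alpha_j$ and
\begin{equation}\label{eq:inv}
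f(y_j+\tau_ju+h)\ge\alpha_j+\tau_j(s_j-2\sigma)+\la g_j,h\ra-H_j\|h\|^{p+1}\qquad\forall h\in\E .
\end{equation}
For $j=0$ this is \eqref{eq:pre}. Assume the claim for $j$. If $m_j\ge\gamma_j$, the claim for $j+1$ follows from \eqref{eq:low}. If $m_j<\gamma_j$, then \eqref{eq:up} and $2\ell\le H_j/2$ give
\[
f(y_{j+1})\le\gamma_j+\la g_j,d_j\ra-(BH_j-2\ell)\|d_j\|^{p+1}\le\alpha_{j+1}.
\]
In this case $y_{j+1}+\tau_{j+1}u+h=y_j+\tau_ju+(d_j+h)$. Hence \eqref{eq:inv} and Lemma~\ref{lem:norm} give
\begin{align*}
f(y_{j+1}+\tau_{j+1}u+h)
&\ge\gamma_j+\tau_{j+1}(s_j-2\sigma)+\la g_j,d_j\ra-(B-1)e_j+\la g_{j+1},h\ra-H_{j+1}\|h\|^{p+1}\\
&=\alpha_{j+1}+\tfrac12e_j+\tau_{j+1}(s_j-2\sigma)+\la g_{j+1},h\ra-H_{j+1}\|h\|^{p+1}.
\end{align*}
Since $\frac12e_j=\tau_{j+1}(s_{j+1}-s_j)$, this is \eqref{eq:inv} for $j+1$.

\emph{Step 2: convergence.} The sequence $s_j$ is non-decreasing, and $H_j\|d_j\|^{p+1}=e_j\le\tau_js_{j+1}$. Therefore
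\begin{equation}\label{eq:incr}
\|d_j\|\le(2B)^{-\frac j{p+1}}\tau\rho(s_{j+1}),\qquad
\|g_{j+1}-g_j\|=(p+1)H_j\|d_j\|^p\le(p+1)\beta^jG(s_{j+1}).
\end{equation}
In particular, $\|y_j-x\|\le\tau\|u\|+C\tau\rho(s_j)$. By the invariant with $h=0$ and the mean value theorem, $s_j-2\sigma\le\la\nabla f(\xi_j),u\ra$ for some $\xi_j\in[y_j,y_j+\tau_ju]$. By \eqref{eq:taylor}, $\|\nabla f(\xi)\|$ grows at most like $1+\|\xi-x\|^p$. Thus $s_j\le M(1+s_j^{p/(p+1)})$ for some $M$ independent of $j$, so $s_j$ has a finite limit $s$. Only the finiteness of $M$ is used.

Now \eqref{eq:incr} implies \eqref{eq:geo}, together with $g_j\to\bar g$ and $y_j\to\bar y=x+tu+w$, where $w=\sum_jd_j$ and
\begin{equation}\label{eq:sizes}
0\le t\le\tau,\qquad\sum_j\|d_j\|\le C\tau\rho(s),\qquad\sup_j\|g_j\|\le CG(s).
\end{equation}

\emph{Step 3: the limit is a gradient.} Fix $z\in\E$ and take $h=\tau_jz$ in \eqref{eq:inv}. As $f(y_j)\le\alpha_j$,
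\[
\frac{f(y_j+\tau_j(u+z))-f(y_j)}{\tau_j}\ge s_j-2\sigma+\la g_j,z\ra-H_j\tau_j^p\|z\|^{p+1}.
\]
We have $H_j\tau_j^p\to0$ because $B<2^p$. Since $\nabla f$ is continuous, the limit is $\la\nabla f(\bar y),u+z\ra\ge s-2\sigma+\la\bar g,z\ra$. This holds for every $z$, so
\[
\bar g=\nabla f(\bar y),\qquad\la\bar g,u\ra\ge s-2\sigma .
\]

\emph{Step 4: star-convexity.} In both branches, $\alpha_{j+1}\ge\alpha_j-\tau_{j+1}\sigma-\|g_j\|\|d_j\|-Be_j$. Sum these inequalities, using \eqref{eq:sizes}, $G(s)\rho(s)=s$ and $\sum_je_j\le\tau s$. This gives $\alpha_j\ge f(x)-C\tau s$ for all $j$. Passing to the limit in \eqref{eq:inv} with $h=0$, we get $F(\bar y)\ge F(x)-C\tau s$. Finally, $v-\bar y=(1-t)u-w$, so \eqref{eq:growth} at $\bar y$ yields
\[
\la\bar g,v-x^*\ra\ge(1-t)(s-2\sigma)-\|\bar g\|\|w\|+F(\bar y)\ge F(x)+s-2\sigma-C\tau s .
\]
Choosing $\tau_*$ with $C\tau_*\le1/2$ proves \eqref{eq:cut}.
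\end{proof}

\subsection{Sampling the bisection}
The unknown number $s$ may be large. However, it controls both the variation in \eqref{eq:geo} and the gain in \eqref{eq:cut}, and the following rescaling balances the two:
\[
\Psi(g)=\lambda(g)\,g,\qquad\lambda(g)=\tau^{-1}L^{-1/p}\max\{G(\sigma),\|g\|\}^{\frac1p-1}.
\]
We estimate $\Psi(\bar g)$ by a randomly truncated telescoping sum, a device from \citet{RG15}. Let $\theta=\beta^{1/(2p)}$. Draw an integer $J\ge1$ with $\Pr(J>j)=\theta^j$ for $j\ge0$, execute $J$ levels of Algorithm~\ref{alg:bis}, and set
\begin{equation}\label{eq:est}
\hat g=\sum_{j=0}^{J-1}\theta^{-j}\big(\Psi(g_{j+1})-\Psi(g_j)\big).
\end{equation}
The expected number of oracle calls is $\Ex J=1/(1-\theta)$, which depends only on $p$.

\begin{lemma}\label{lem:drift}
There are $\eta_*,c_1,C_1>0$, depending only on $p$, such that the following holds. Under the assumptions of Lemma~\ref{lem:bis}, if $F=F(x)>0$ and $0<\eta\le\eta_*$, then
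\[
\Ex\|v-\eta\hat g-x^*\|^2\le\|v-x^*\|^2+\eta\,\rho(F)^2\Big(C_1\frac\sigma F-c_1\Big).
\]
\end{lemma}
\begin{proof}
The map $\psi=\tau L^{1/p}\Psi$ satisfies $\|\psi(g)\|\le\|g\|^{1/p}$, and its local Lipschitz constant at $g\ne0$ is at most $\|g\|^{1/p-1}$. Let $r=\|g-g'\|$. If $\|g\|\le2r$, then $\|\psi(g)-\psi(g')\|\le(2r)^{1/p}+(3r)^{1/p}$. Otherwise all points of $[g,g']$ have norm at least $r$, and $\|\psi(g)-\psi(g')\|\le r^{1/p}$. So $\psi$ is H\"older with exponent $1/p$ and constant $4$, and \eqref{eq:geo} gives
\[
\|\Psi(g_{j+1})-\Psi(g_j)\|\le C\theta^{2j}\rho(s).
\]
Hence $\|\hat g\|\le C\rho(s)$ for every value of $J$. The sequence $(g_j)$ does not depend on $J$, and $\Psi(g_0)=0$. By absolute convergence, $\Ex\hat g=\Psi(\bar g)$.

Put $\lambda=\lambda(\bar g)$, and consider the decreasing function
\[
\Lambda(r)=\rho(r)^2/r=\tau^{-1}L^{-1/p}G(r)^{\frac1p-1}.
\]
By \eqref{eq:sizes}, $G(\sigma)\le\max\{G(\sigma),\|\bar g\|\}\le CG(s)$, so $c\Lambda(s)\le\lambda\le\Lambda(\sigma)$. In particular, $\|\hat g\|^2\le C\lambda s$. For small $\eta_*$, inequality \eqref{eq:cut} now gives
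\begin{align*}
X:=\Ex\|v-\eta\hat g-x^*\|^2-\|v-x^*\|^2
&\le-2\eta\lambda(F+s/2-2\sigma)+C\eta^2\lambda s\\
&\le-2\eta\lambda(F+s/4-2\sigma).
\end{align*}
If $F\ge4\sigma$, the last bracket is at least $(F+s)/4$, and $\lambda\ge c\Lambda(F+s)$. Hence $X\le-c_1\eta\rho(F+s)^2\le-c_1\eta\rho(F)^2$ for some $c_1>0$.

If $F<4\sigma$, then $\lambda\le\Lambda(F/4)\le4\Lambda(F)$, so $X\le4\eta\lambda\sigma\le16\eta\rho(F)^2\sigma/F$. Since $4\sigma/F>1$ here, the lemma holds in both cases with $C_1=16+4c_1$.
\end{proof}

\subsection{The accelerated method}
Fix $\eta=\min\{\tau_*,\eta_*,c_1/(6(p+1)C_1)\}$, a constant that depends only on $p$. Put $n_t=1/\eta+\eta t$.

\begin{algorithm}[H]
\caption{$\mathrm{TABS}(x_0,z,N)$}\label{alg:tabs}
\begin{algorithmic}[1]
\STATE \textbf{Input:} current point $x_0$, center $z$, number of iterations $N$, constant $L$.
\STATE $v_1=z$, and $x_1$ is the better of $\T(x_0)$ and $\T(z)$
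\FOR{$t=1,\dots,N-1$}
\STATE $\tau=1/n_t$ and $u=v_t-x_t$
\STATE $x_{t+1}$ is the better of $\T(x_t)$ and $\T(x_t+\tau u)$
\STATE $\sigma=(f(x_t)-f(x_{t+1}))/\tau$
\STATE if $\sigma>0$, compute $\hat g$ by \eqref{eq:est} for $(x_t,u,\tau,\sigma)$ with a fresh $J$; otherwise $\hat g=0$
\STATE $v_{t+1}=v_t-\eta\hat g$
\ENDFOR
\RETURN $x_N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tabs}
Let $f$ be star-convex and satisfy \eqref{eq:lip}. Each iteration of Algorithm~\ref{alg:tabs} makes at most $4+1/(1-\theta)$ oracle calls in expectation, conditionally on the past. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
F(x_t)\le\frac C{\delta^{(p+1)/2}}\cdot\frac{L\|z-x^*\|^{p+1}}{t^{(3p+1)/2}}\qquad\text{for all }1\le t\le N .
\]
\end{theorem}
\begin{proof}
Apart from the bisection, an iteration queries two base points and two candidates. This proves the cost bound. Define
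\[
W_t=\Big(\frac{F(x_t)}L\Big)^{\frac2{p+1}},\qquad
A_t=\tfrac{p+1}2\,\eta C_1n_t^{\frac{3p+1}{p+1}},\qquad
V_t=\|v_t-x^*\|^2+A_tW_t .
\]
We show that $V_t$ is a supermartingale. Condition on the past, which determines $x_{t+1}$ and $\sigma$. By \eqref{eq:basic}, $\sigma\ge0$. If $\sigma=0$, then \eqref{eq:basic} gives $\T(x_t)=x_t$ and $\nabla f(x_t)=0$. Then $W_t=W_{t+1}=0$ by \eqref{eq:growth}, and $V_{t+1}=V_t$.

Let $\sigma>0$, so that $F=F(x_t)>0$. Since $f(x_t)-\tau\sigma\le f(\T(x_t+\tau u))$, inequality \eqref{eq:basic} implies \eqref{eq:pre}. Also $\tau\le\eta\le\tau_*$, so Lemma~\ref{lem:drift} applies, with $\rho(F)^2=n_t^{2p/(p+1)}W_t$. Concavity of $r\mapsto r^{2/(p+1)}$ and $F(x_{t+1})=F-\tau\sigma$ give
\[
A_tW_{t+1}\le A_tW_t\Big(1-\frac2{p+1}\cdot\frac{\tau\sigma}F\Big)=A_tW_t-\eta C_1\rho(F)^2\frac\sigma F .
\]
By the mean value theorem, $n_{t+1}\le2n_t$, $W_{t+1}\le W_t$ and the choice of $\eta$,
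\[
(A_{t+1}-A_t)W_{t+1}\le6(p+1)\eta^2C_1n_t^{\frac{2p}{p+1}}W_t\le\eta c_1\rho(F)^2 .
\]
Adding these two inequalities to Lemma~\ref{lem:drift} shows that the conditional expectation of $V_{t+1}$ is at most $V_t$.

By \eqref{eq:basic}, $F(x_1)\le L\|z-x^*\|^{p+1}$, so $V_1\le C\|z-x^*\|^2$. The maximal inequality for non-negative supermartingales gives $\max_tV_t\le V_1/\delta$ with probability at least $1-\delta$. The claim follows from $W_t\le V_t/A_t$ and $n_t\ge\eta t$.
\end{proof}

\section{Optimal Global Superlinear Convergence}
We now restart TABS on a schedule that does not involve $\mu$, $q$ or $R$. After each pass, the method tries basic steps and keeps taking them as long as their decreases halve.

\begin{algorithm}[H]
\caption{Restarted TABS}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} starting point $x_0$, constant $L$. Set $x=x_0$.
\FOR{passes $i=0,1,2,\dots$}
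\STATE $z_0=x_0$
\FOR{stages $k=0,\dots,i$}
\STATE perform $x\leftarrow\mathrm{TABS}(x,z_k,2^{i-k})$ a total of $k+3$ times, then set $z_{k+1}=x$
\ENDFOR
\STATE \emph{Basic loop:} repeat $x\leftarrow\T(x)$, at least twice, until a step decreases $f$ by more than half as much as the preceding step
\ENDFOR
\end{algorithmic}
\end{algorithm}
Let $x_0,x_1,x_2,\dots$ list all points produced by TABS iterations and by steps of the basic loops, in order.

\begin{theorem}[Main theorem]\label{thm:main}
Let $f$ be $\mu$-uniformly star-convex of degree $q$ with $L$-Lipschitz $p$-th derivative, where $2\le q<p+1$. Then Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item[(i)] On every run, $(x_t)$ converges globally superlinearly, with the factors of Theorem~\ref{thm:basic}.
\item[(ii)] There is an almost surely finite index $t_0$ such that producing $x_{t_0}$ takes at most $C(1+\kappa^{2/(3p+1)})$ oracle calls in expectation. Every later iteration takes one call, and
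\begin{equation}\label{eq:tail}
F(x_{t_0+k})\le\be\cdot2^{-\nu^k}\qquad\text{for all }k\ge0 .
\end{equation}
\end{enumerate}
In particular, for $0<\e\le\be/2$, the expected number of calls needed to reach $F\le\e$ is at most
\[
C\big(1+\kappa^{2/(3p+1)}\big)+\log_\nu\log_2(\be/\e).
\]
\end{theorem}
\begin{proof}
Every iteration satisfies $f(x_{t+1})\le f(\T(x_t))\le f(x_t)$, so (i) follows from Theorem~\ref{thm:basic}. We prove (ii) in four steps, writing $\omega=(3p+1)/2$.

\emph{Step 1: the fast region.} By \eqref{eq:onestep}, there is $C_2\ge1$ with $C_2\phi_+\le(C_2\phi)^\nu$. Choose a constant $\delta_0\le1/(2C_2)$ with $\zeta(\delta_0)\le1/3$, and let $\mathcal Q=\{x:F(x)\le\delta_0\be\}$. The method never leaves $\mathcal Q$ once it has entered. Basic steps from a point of $\mathcal Q$ satisfy \eqref{eq:tail}.

\emph{Step 2: the basic loop.} Let $w_0,w_1,\dots$ be the points of one basic loop, and let $\Delta_k=f(w_k)-f(w_{k+1})$. Say that test $k\ge1$ is passed if $\Delta_k\le\Delta_{k-1}/2$. If $w_k\in\mathcal Q$, then $F(w_{k+1})\le F(w_k)/3$, so
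\[
\Delta_{k+1}\le F(w_{k+1})\le\Delta_k/2 .
\]
Thus all tests after the $k$-th are passed. In particular, a loop that starts in $\mathcal Q$ never ends.

Next, $F(w_0)\le F(x_1)\le LR^{p+1}=\be\kappa^{(p+1)/(p+1-q)}$. If the first $K$ tests are passed, then $\Delta_K\le2^{-K}F(w_0)$. For $K=\lceil C\log(2+\kappa)\rceil$ with $C$ large enough, the first inequality in \eqref{eq:onestep} then gives $w_{K+1}\in\mathcal Q$. So each loop either ends within $K+2$ steps, or never ends and has $w_{K+1}\in\mathcal Q$. In the latter case we let $t_0$ be the index of $w_{K+1}$.

\emph{Step 3: one pass.} Fix a pass $i$ and condition on everything before it. Let $N_k=2^{i-k}$ and $r_k=\|z_k-x^*\|$. Apply Theorem~\ref{thm:tabs} with $\delta=1/2$ to each repetition, conditionally on its past. Since the method is monotone, the inequality
\begin{equation}\label{eq:stage}
F(z_{k+1})\le C_0Lr_k^{p+1}N_k^{-\omega}
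\end{equation}
fails with probability at most $2^{-k-3}$, where $C_0$ depends only on $p$. So with probability at least $3/4$ it holds for all $k\le i$. Assume this, and put
\[
\chi_k=\frac{qC_0Lr_k^{p+1-q}}{\mu N_k^{\omega}} .
\]
By \eqref{eq:growth} and \eqref{eq:stage}, $r_{k+1}^q\le\chi_kr_k^q$. Hence $\chi_{k+1}\le2^\omega\chi_k^{(p+1)/q}$ for $k<i$. Since $(p+1)/q>1$, for every sufficiently small constant $\chi_*$ the condition $\chi_0\le\chi_*$ implies $\chi_i\le\chi_*$. As $N_i=1$, inequality \eqref{eq:stage} then gives
\[
F(z_{i+1})\le C_0\be\Big(\frac{\chi_*}{qC_0}\Big)^{\frac{p+1}{p+1-q}}\le\delta_0\be,
\]
again for small $\chi_*$. Finally, $\chi_0=qC_0\kappa2^{-i\omega}$. There is therefore $i_0\ge0$ with $2^{i_0}\le C(1+\kappa^{1/\omega})$ such that each pass $i\ge i_0$ is the last one with conditional probability at least $3/4$.

\emph{Step 4: the cost.} Pass $i_0+j$ is started with probability at most $4^{-j}$, so $t_0$ is almost surely finite. Pass $i$ has $\sum_k(k+3)2^{i-k}\le8\cdot2^i$ TABS iterations, and at most $K+2$ basic steps before $t_0$. Given that it is started, its expected cost before $t_0$ is at most $C(2^i+K)$. The total is at most
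\[
C\sum_{i<i_0}(2^i+K)+C\sum_{j\ge0}4^{-j}(2^{i_0+j}+K)
\le C\big(2^{i_0}+\log^2(2+\kappa)\big)\le C(1+\kappa^{1/\omega}).\qedhere
\]
\end{proof}

Both terms of this bound are necessary, even for methods that know $L,\mu,q$ and $R$.

\begin{theorem}\label{thm:lower}
Let $2\le q<p+1$. There is $\kappa_0=\kappa_0(p,q)$ such that the following holds for all $L,\mu,R$ with $\kappa\ge\kappa_0$. Consider a randomized method, defined in every dimension, that makes at most $T$ oracle calls and returns $\hat x$. For each statement below there is a convex $f$, satisfying \eqref{eq:lip}, \eqref{eq:star} and $\|x_0-x^*\|\le R$, for which the statement holds with probability at least $3/4$:
\begin{enumerate}
\item[(i)] $F(\hat x)\ge\mu R^q\ge\be$, provided that $T\le c\kappa^{2/(3p+1)}$;
\item[(ii)] $F(\hat x)\ge\be\exp(-C\nu^T)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{ap:lower}. Combine it with Theorem~\ref{thm:main} and Markov's inequality for the cost of $x_{t_0}$. For $\kappa\ge\kappa_0$ and $\e\le\be/2$, the minimax number of calls needed to reach accuracy $\e$ with probability $1/2$ is then
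\[
\Theta\big(\kappa^{2/(3p+1)}+\log_\nu\log_2(\be/\e)\big).
\]
For fixed $\kappa$, it differs from $\log_\nu\log_2(\be/\e)$ by an amount that stays bounded as $\e\to0$.

\section{Conclusion}
\textbf{Limitations.} The results count oracle calls. As in the theorem of \citet{K24}, the regularized Taylor models are minimized globally. For $p=2$ this is tractable even with an indefinite Hessian \citep{NP06}; for $p\ge3$ it can be hard. The method is randomized and uses exact function values. Its constants have not been optimized and grow quickly with $p$, and we make no claim about practical performance. Theorem~\ref{thm:lower} concerns guarantees that are uniform over the class and the dimension. It does not restrict the asymptotic order on one fixed function.

\textbf{Conclusion and Future work.} For randomized high-order methods, uniformly star-convex functions have the same oracle complexity, up to constants, as the convex members of the class. One method attains it for all $\mu$, $q$ and $R$, and converges globally superlinearly on every run. Two questions remain: \textit{What is the exact deterministic complexity? Can the knowledge of $L$ be removed without a logarithmic loss?}

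\appendix
\section{Related Works}
The closest results on our function class are those of \citet{NP06} and \citet{K24}. The local order $p/(q-1)$ under uniform convexity is due to \citet{DN22}, and \citet{W25} extended it to adaptive regularization. For strongly convex functions, \citet{MA21} proved a global superlinear rate $O(t^{-t(p-1)/(p+1)})$ for an accelerated tensor method. For strongly quasar-convex functions, which include strongly star-convex ones, \citet{A26} proved that $O(\log\log(1/\e))$ high-order proximal steps suffice. Each of those steps minimizes the regularized objective itself, so their bound does not count oracle calls.

Several ingredients of TABS have precedents. Binary search as a substitute for convexity comes from \citet{HSS20}, and \citet{MR25} applies it to an inexact Moreau envelope. \citet{N21b} uses a segment search to accelerate high-order proximal methods on convex functions. In first order, \citet{WW23} avoid the search by using random step parameters. The estimator \eqref{eq:est} is of the type studied by \citet{RG15}, and \citet{A21} used such estimators for proximal points of convex functions. The rescaling $\|g\|^{1/p-1}g$ appears in \citet{W19}. Restarts under a growth condition are classical; see \citet{RA20}. To our knowledge, the tilted bisection, its use in Lemma~\ref{lem:drift}, and the resulting bounds without logarithmic factors are new.

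\section{Proof of Lemma~\ref{lem:growth}}\label{ap:growth}
If $q_*=q$ or $\|x-x^*\|\ge1$, the claim follows from \eqref{eq:growth}. So let $q_*=2\lfloor p/2\rfloor<q$, fix a unit vector $e$, and put $\varphi(t)=F(x^*+te)$. Let $P(t)=\sum_{k=1}^pa_kt^k$ be the Taylor polynomial of $\varphi$ at $0$. Then $|\varphi(t)-P(t)|\le|t|^{p+1}$ and $\varphi(t)\ge|t|^q/q$.

For $t_1=(2q)^{-1/(p+1-q)}$, both $P(t_1)$ and $P(-t_1)$ are at least $t_1^q/(2q)$. Adding them cancels the odd terms. Hence $a_k\ge c$ for some even $k\le q_*$.

Let $0<t\le1$. By star-convexity, $\varphi$ is non-decreasing on $[0,t]$, so
\[
\max_{[0,t]}|P|\le\varphi(t)+t^{p+1}\le(1+q)\varphi(t).
\]
All norms on polynomials of degree at most $p$ are equivalent. Applied to $r\mapsto P(tr)$ on $[0,1]$, this gives $a_kt^k\le C\max_{[0,t]}|P|$. Therefore $\varphi(t)\ge ct^k\ge ct^{q_*}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}
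Assume $x_0=0$. We verify \eqref{eq:star} as follows. For a convex $C^2$ function $f$ and $h=x-x^*$,
\[
\alpha f(x)+(1-\alpha)f^*-f(x^*+\alpha h)=\int_0^1\min\{\alpha,t\}\,(1-\max\{\alpha,t\})\,D^2f(x^*+th)[h]^2\,dt .
\]
The kernel is at least $\alpha(1-\alpha)t(1-t)$. So \eqref{eq:star} holds with a constant modulus whenever
\begin{equation}\label{eq:I}
I(h):=\int_0^1t(1-t)\,D^2f(x^*+th)[h]^2\,dt\ge c\|h\|^q\qquad\forall h .
\end{equation}
We also use that, for fixed $a\ge2$ and all vectors or scalars $y,h$,
\begin{equation}\label{eq:line}
\int_0^1t(1-t)\|y+th\|^{a-2}\|h\|^2\,dt\ge c_a\|h\|^a .
\end{equation}
Indeed, for $h\neq0$ projection onto $h$ gives $\|y+th\|\ge|t-t'|\,\|h\|$ for some real $t'$.

\subsection{Part (i)}
We use \citet[Proposition 3.1]{D26} with one query per round and failure parameter $1/4$. It states the following. In sufficiently high dimension there is a distribution on convex $C^\infty$ functions $f_0$, each with a minimizer of norm one and a $C(T+1)^{(3p+1)/2}$-Lipschitz $p$-th derivative, such that every randomized method with $T$ calls has error at least $4$ with probability at least $3/4$.

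Let $f=f_0+\psi$, where $\psi(x)=((1+\|x\|^2)/2)^{(p+1)/2}$. Direct differentiation gives $\|D^{p+1}\psi\|\le C$ and $\nabla^2\psi(x)\succeq c\|x\|^{q-2}I$. Thus \eqref{eq:I} holds by \eqref{eq:line}, and $f$ satisfies \eqref{eq:star} with a constant modulus $c'\le1$. Since $\psi=1$ on the unit sphere, $f^*\le\min f_0+1$. It follows that $\|x^*\|\le1$ and $F\ge f_0-\min f_0-1$.

An oracle for $f_0$ simulates one for $f$. By averaging, some $f$ in this family has $F(\hat x)\ge3$ with probability at least $3/4$. The function $(\mu R^q/c')f(\cdot/R)$ has modulus $\mu$, and the Lipschitz constant of its $p$-th derivative is at most $C(T+1)^{(3p+1)/2}L/\kappa$. This is at most $L$ when $T\le c\kappa^{2/(3p+1)}$ and $\kappa_0$ is large. \qed

\subsection{Part (ii)}
\emph{Construction.} Put $a=q_*$, $m=2\lfloor p/2\rfloor$ and $n=T+1$, so that $2\le a\le m\le p$. For a small constant $c_0\in(0,1)$, define
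\[
r_0=1,\qquad w_i=8^{-i}r_{i-1},\qquad r_i=(c_02^{-ia}w_i^p)^{\frac1{a-1}}\le c_0^{\frac1{a-1}}w_i\qquad(i\ge1).
\]
Then $\log(1/r_i)=\nu\log(1/r_{i-1})+O(i)$, and hence $\log(1/w_{n+1})\le C\nu^T$.

Draw $\xi_i$ uniformly from $[0,r_i]$, independently for $i=1,\dots,n$. Fix a smooth function $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For $x\in\mathbb R^n$ with coordinates $x_i$, put
\begin{gather*}
\varphi_i(t)=2^{ia}r_i^a\big((t/r_i)^2+(t/r_i)^m\big),\qquad
P_i(x)=\varphi_i'(\xi_i)\,x_i\,\chi\Big(\frac{x_i}{w_i}\Big)\chi\Big(\frac{x_{i-1}-\xi_{i-1}}{w_i}\Big),\\
f(x)=\sum_{i=1}^n\big(\varphi_i(x_i)-P_i(x)\big)+(\|x\|-1)_+^{p+1},
\end{gather*}
where the last factor of $P_1$ is omitted.

\emph{Smoothness.} We have $|\varphi_i'(\xi_i)|\le(m+2)c_0w_i^p$. Hence, for $2\le k\le p+1$,
\begin{equation}\label{eq:P}
|D^kP_i(x)[h]^k|\le Cc_0w_i^{p+1-k}(h_{i-1}^2+h_i^2)^{k/2},
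\end{equation}
where $h_0=0$ and $C$ does not depend on $c_0$. So the derivative of order $p+1$ of $\sum_iP_i$ is bounded by a constant. Each $\varphi_i$ is a polynomial of degree at most $p$. The radial term is $C^p$, and its derivative of order $p+1$ is bounded for $\|x\|>1$, because the $k$-th derivative of the norm is $O(\|x\|^{1-k})$. Thus \eqref{eq:lip} holds with a constant $C'\ge1$ independent of $n$.

\emph{Uniform convexity.} Since $2\le a\le m$,
\[
\varphi_i''(t)\ge2^{ia}r_i^{a-2}+2^{ia}|t|^{a-2}=c_0w_i^{p-1}\frac{w_i}{r_i}+2^{ia}|t|^{a-2}.
\]
By \eqref{eq:P}, $\sum_i|D^2P_i[h]^2|\le2Cc_0\sum_iw_i^{p-1}h_i^2$. Choose $c_0$ so small that $w_i/r_i\ge\max\{2C,3\}$. Then the Hessian of $\sum_i(\varphi_i-P_i)$ dominates $\mathrm{diag}(2^{ia}|x_i|^{a-2})$, and $f$ is convex. All cutoffs equal one near $\xi=(\xi_1,\dots,\xi_n)$, and $\|\xi\|<1$. Therefore $\nabla f(\xi)=0$ and $x^*=\xi$.

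By \eqref{eq:line} and $\|h\|\le\sum_i|h_i|\le\max_i2^i|h_i|$,
\[
I(h)\ge c\sum_i2^{ia}|h_i|^a\ge c\|h\|^a .
\]
This proves \eqref{eq:I} for $\|h\|\le6$. For $\|h\|>6$ and $t\ge1/2$, we have $\|\xi+th\|\ge\|h\|/3\ge2$. At these points the Hessian of the radial term dominates $c\|h\|^{p-1}I$, so $I(h)\ge c\|h\|^{p+1}\ge c\|h\|^q$. Hence \eqref{eq:star} holds with a constant modulus $c'\le1$.

\emph{Information.} We use a standard simulation argument; compare \citet{WS17}. Let $f^t$ be $f$ with the terms $P_i$, $i>t$, removed. It depends only on $\xi_1,\dots,\xi_t$. Run the method, answering its $t$-th query $z^t$ with $f^t$. We may assume that it makes exactly $T$ queries, and we call its output $z^n$. In this run $z^t$ is independent of $\xi_t,\dots,\xi_n$. Therefore
\[
\Pr\big(\exists\,t\le i\le n:\ |z_i^t-\xi_i|\le w_{i+1}\big)\le\sum_{i\ge1}i\,\frac{2w_{i+1}}{r_i}=\sum_{i\ge1}2i\,8^{-i-1}<\frac14 .
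\]
Outside this event, $f=f^t$ near $z^t$ for every $t$, so the simulated run is the true run on $f$. Moreover $\|\hat x-\xi\|>w_{n+1}$, and \eqref{eq:growth} gives $F(\hat x)\ge\exp(-C\nu^T)$. By averaging, this has probability at least $3/4$ for some fixed $\xi$.

\emph{Scaling.} Take $\kappa_0\ge C'/c'$ and define $r$ by $Lr^{p+1-q}/\mu=C'/c'$. Then $r\le R$. The function $(\mu r^q/c')f(\cdot/r)$ satisfies \eqref{eq:lip} and \eqref{eq:star} with the prescribed $L$ and $\mu$. Since $\mu r^q/c'\ge\be$, part (ii) follows. \qed

\end{document}
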